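# Exact Convergence Rates for Distillation Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distillation decision tree (DDT) explains a black-box teacher model through a tree grown on pseudo data that the teacher has labelled. The explanation is reproducible only if the splits converge. Lu and Lee (2022) stated the rate $n^{-1}$ for one split of a one-covariate teacher. We determine the best possible rate for a whole tree of fixed depth, for teachers with $p$ covariates, Hölder smoothness $s\ge1$ and nondegenerate optimal splits. With $n$ uniform pseudo data it is $n^{-s(2s+p)/(p(2s+1))}$, multiplied by $(\log n)^{-s/(2s+1)}$ exactly when $p=2$. The upper and lower bounds agree up to constants, in both regression and classification. For one covariate the rate is $n^{-s}$. We also find the exact rates for preplanned and sequential pseudo data. They show that uniform sampling loses a power of $n$ against both whenever $p\ge2$.

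**Keywords:** Knowledge distillation, Decision tree, Split stability, Minimax rate, Random design.

## 1 Introduction

Knowledge distillation can turn an accurate but opaque predictor into a small decision tree. Inputs are drawn at random, the predictor labels them, and a tree is fitted to the resulting pseudo data. Users then read the covariates and thresholds of the tree as statements about the predictor. It therefore matters how many pseudo data are needed before these quantities stop depending on the draw.

Bastani et al. (2017) showed that an extracted tree approaches the greedy tree built from infinite data, and Zhou et al. (2018) stabilized splits by testing. Lu and Lee (2022) named such trees DDTs and studied their rate. Their Lemma 3.2 and Theorems 3.3 and 3.4 state that a split fitted to $n$ uniform pseudo data converges at rate $O(n^{-1})$. The statement concerns a single split, and it treats the one-dimensional marginal of the teacher as exactly observable. Its rate also fails in the stated generality (Section 5.1). When the response varies given the splitting covariate, as it typically does for a multivariate teacher, the least squares split has rate $n^{-1/3}$ (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Smoothing improves such cube-root rates to $n^{-s/(2s+1)}$ (Horowitz, 1992). With noisy labels, this is also the minimax rate for integrals over hypersurfaces (Chen and Gao, 2025).

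Pseudo data have no label noise, so numerical integration is also relevant. The optimal randomized rate for the integral of an $s$-smooth function is $n^{-s/p-1/2}$ (Bakhvalov, 1959). Krieg et al. (2022) proved that independent uniform points attain it. Heinrich and Sindambiwe (1999) treated integrals that depend on a parameter, using specially designed points. These results do not determine how well a split can be located from uniform pseudo data.

This paper answers that question. Uniform pseudo data behave like a noisy sample of size $n^{1+2s/p}$, with an extra factor $\log n$ in dimension two. The resulting rate holds for all splits of the tree at once. It is always faster than $n^{-s/(2s+1)}$, and it is faster than $n^{-1}$ when $s>(p+\sqrt{p^2+8p})/4$. The main difficulty is the lower bound, since the labels are exact. We hide a narrow change of the teacher, which many data points hit, inside random power series that can absorb it by interpolation.

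Section 2 sets up the problem and Section 3 states the results. Section 4 gives the algorithms, Section 5 discusses examples, and Section 6 concludes. The proofs are in Appendix A.

## 2 Distillation Decision Tree

### 2.1 Splitting Criteria

Let $\mathcal Y$ be a compact convex subset of a Euclidean space, and let $\phi$ be twice continuously differentiable near $\mathcal Y$. For measurable $g:[0,1]\to\mathcal Y$ and $0<\tau<1$, let $\mu_l$ and $\mu_r$ be the means of $g$ on $[0,\tau]$ and $[\tau,1]$. The *gain* at $\tau$ is

$$\Gamma[g](\tau)=\tau\phi(\mu_l)+(1-\tau)\phi(\mu_r)-\phi\Big(\int_0^1g\Big),\qquad \Gamma[g](0)=\Gamma[g](1)=0. \tag{1}$$

In regression, $\phi(y)=y^2$ gives the sum of squared errors (SSE) criterion. In classification, the teacher returns class probabilities and $-\phi$ is a Tsallis entropy of positive index, such as the Shannon entropy or the Gini index. The children are weighted by size, as in CART. For the Gini index $\mathcal Y$ can be the whole simplex. For the other entropies we keep the probabilities bounded away from zero.

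### 2.2 Tree Induction via Knowledge Distillation

- **Teacher model.** The teacher is an unknown function $f:[0,1]^p\to\mathcal Y$.
- **Knowledge.** The pseudo data are $(X_i,f(X_i))$, $i=1,\dots,n$, sampled as in one of the cases of Table 1.
- **Student model.** The student is a binary tree of fixed depth $D$. A split of a box $R$ is a pair $\sigma=(k,\tau)$, which cuts the $k$th side of $R$ at the fraction $\tau\in[0,1]$ of its length.

The *unary teacher* $g_{R,k}(\tau)$ is the average of $f$ over the cross-section of $R$ made by this cut. The gain of the split is $\Gamma[g_{R,k}](\tau)$. For $p\ge2$ the unary teacher is not observed.

**Table 1: Sampling schemes**

| Case | Choice of $X_1,\dots,X_n$ |
|---|---|
| 1. Uniform | Independent and uniform on $[0,1]^p$ |
| 2. Preplanned | Any joint distribution, fixed before labels are seen |
| 3. Sequential | Each point may be random and depend on earlier labels |

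## 3 Tree Structure Stability

### 3.1 Split Convergence

For splits $\sigma=(k,\tau)$ and $\sigma'=(k',\tau')$, let $d(\sigma,\sigma')=|\tau-\tau'|$ if $k=k'$, and $d(\sigma,\sigma')=1$ otherwise. This distance covers both the choice of covariate and the choice of threshold.

**Definition 3.1 (Optimal tree).** Put $R_1=[0,1]^p$. For $1\le i<2^D$, let $\sigma_i^*=(k_i^*,\tau_i^*)$ maximize the gain on $R_i$, and let $R_{2i},R_{2i+1}$ be the resulting boxes. The error of a tree with splits $\hat\sigma_i$ is $\mathrm{Err}=\max_i d(\hat\sigma_i,\sigma_i^*)$.

We make two assumptions.

(a) **Smoothness.** For some $s\ge1$, the partial derivatives of $f$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. For $s=1$ this means that $f$ is bounded and Lipschitz.

(b) **Nondegenerate optimal splits.** For some $\lambda>0$, every $i<2^D$ and every $\sigma=(k,\tau)$,

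$$\Gamma[g_{R_i,k_i^*}](\tau_i^*)-\Gamma[g_{R_i,k}](\tau)\ge\lambda\, d(\sigma,\sigma_i^*)^2. \tag{2}$$

By compactness, (b) holds for some $\lambda$ if each optimal split is unique and the gain has a negative second derivative there. Let $\mathcal F$ be the class of teachers satisfying (a) and (b). Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that depend only on $p,s,L,\lambda,D,\mathcal Y,\phi$ and may change between occurrences.

The first result reduces split convergence to pointwise estimation of the unary teachers.

**Lemma 3.2.** *Let $g_1,\dots,g_p:[0,1]\to\mathcal Y$ be measurable, and let $\mathcal S$ be a closed set of splits. Let $\sigma^*=(k^*,\tau^*)\in\mathcal S$ satisfy $\tau^*\in[c_0,1-c_0]$ for some $c_0>0$, and*

$$\Gamma[g_{k^*}](\tau^*)-\Gamma[g_k](\tau)\ge\lambda d(\sigma,\sigma^*)^2\quad\text{for all }\sigma=(k,\tau)\in\mathcal S.$$

*Let $\hat g_k$ be random $\mathcal Y$-valued functions with $\sup_{k,\tau}\mathbb E|\hat g_k(\tau)-g_k(\tau)|^2\le\varepsilon^2$. If $\hat\sigma$ maximizes $\Gamma[\hat g_k](\tau)$ over $\mathcal S$, then, with $C$ depending also on $c_0$,*

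$$\mathbb P\{d(\hat\sigma,\sigma^*)>\delta\}\le C\varepsilon^2/\delta^2\quad(\delta>0),\qquad \mathbb E\,d(\hat\sigma,\sigma^*)\le C\varepsilon .$$

The proof is in Appendix A.1.

### 3.2 Tree Convergence

**Case 1: uniform pseudo data.** Define

$$N=\begin{cases}n^{1+2s/p},&p\ne2,\\ n^{1+s}\log n,&p=2,\end{cases}\qquad r_n=N^{-s/(2s+1)}. \tag{3}$$

**Theorem 3.3 (Tree convergence under uniform sampling).** *For all $p\ge1$, $s\ge1$ and $D\ge1$, Algorithm 1 with $n$ uniform pseudo data satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Err}\le Cr_n .$$

*The expected errors of the leaf values, and of the thresholds in the original coordinates, obey the same bound. If (b) is weakened to uniqueness of the optimal splits, then $\mathrm{Err}\to0$ in probability.*

The proof is in Appendix A.2.

**Theorem 3.4 (Optimality under uniform sampling).** *Suppose $\phi$ has a positive second derivative along some segment in $\mathcal Y$. There are $L_0,\lambda_0>0$ such that, for $L\ge L_0$ and $\lambda\le\lambda_0$, every estimator $\hat\sigma$ based on $n$ uniform pseudo data satisfies*

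$$\sup_{f\in\mathcal F}\mathbb P\{d(\hat\sigma,\sigma_1^*)\ge cr_n\}\ge1/5 .$$

The proof is in Appendix A.4.

The criteria listed in Section 2.1 all meet the condition on $\phi$. Thus $r_n$ is the minimax rate, and the whole tree can be estimated at the same rate as its root split.

**Cases 2 and 3: designed pseudo data.**

**Theorem 3.5 (Tree convergence under designed sampling).** *Under the conditions of Theorem 3.4, the infimum of $\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Err}$ over all designs and estimators is, up to constant factors,*

$$r_n'=n^{-(2s+p-1)/(2p)}\ \text{ in Case 2},\qquad r_n''=n^{-(2s+p)/(2p)}\ \text{ in Case 3}.$$

The proof is in Appendix A.5.

These two exponents are known for integration problems (Heinrich and Sindambiwe, 1999; Bakhvalov, 1959). Theorem 3.5 shows that they govern greedy trees. Together with Theorem 3.4, it shows that for $p\ge2$ uniform points are polynomially worse than preplanned ones. There is no such gap for ordinary integration (Krieg et al., 2022).

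## 4 Algorithms for Distillation Decision Tree

The constructions below use $O(n)$ pseudo data. Dividing $n$ by a constant meets a budget of $n$ without changing the rates. They use $s$, but not $L$ or $\lambda$.

### 4.1 Induction Algorithm

**Algorithm 1: Induction from estimated unary teachers**

**Data:** $D$ independent batches of pseudo data, one for each depth.

**Result:** A distillation decision tree.

At each node, with current box $\hat R$:

1. Estimate $g_{\hat R,k}$ for every $k$ from the batch of that depth.
2. Project the estimates pointwise onto $\mathcal Y$, obtaining $\hat g_k$.
3. Split at the lexicographically first maximizer of $\Gamma[\hat g_k](\tau)$.
4. Give the children the means of the chosen $\hat g_k$ on the two sides of the split.

If $\hat R$ has zero volume, any split and any values in $\mathcal Y$ may be used.

### 4.2 Estimating the Unary Teacher

Each batch consists of three independent uniform samples of size $n$. Let $h$ be the largest power of $1/2$ not exceeding $n^{-1/p}$, and put $b=N^{-1/(2s+1)}$.

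The first sample gives a pilot approximation $\hat f$. Its window adapts to the local gaps in the sample, an idea taken from Krieg et al. (2022). Call a dyadic cube *covered* if each of its $G^p$ congruent subcubes contains a sample point, where $G=G(p,s)$ is a large integer. For each dyadic cube $Q$ of side $h$, take the smallest covered dyadic cube containing it. Fit a polynomial of degree less than $s$ by least squares to one point from each subcube, and let $\hat f$ be this polynomial on $Q$. If there is no such cube, put $\hat f=0$ on $Q$. Write $\Delta=f-\hat f$.

Let $\kappa$ be a bounded kernel supported on $[0,1]$, with $\int\kappa=1$ and $\int u^j\kappa(u)\,du=0$ for integers $1\le j<s$. For a split $(k,\tau)$ of $R$, let $t$ be its threshold in the original coordinates, and let $B$ be the product of the other sides of $R$. Put

$$w(x)=\frac1b\,\kappa\Big(\pm\frac{x_k-t}{b}\Big)\frac{1_B(x_{-k})}{|B|},$$

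with the plus sign when $t\le1/2$ and the minus sign otherwise. The last factor is 1 if $p=1$. For $p\ne2$, the second sample $(X_i)$ gives the estimate

$$\tilde g_{R,k}(\tau)=\int w\hat f+\frac1n\sum_i w(X_i)\Delta(X_i). \tag{4}$$

For $p=2$, unusually close pairs of points carry extra information. Such pairs are also used in variance estimation (Shen et al., 2020). Put $J=\lceil\frac12\log_2(h/b)\rceil$ and $h_j=2^{-j}h$, and define

$$W(x,x')=\frac1J\sum_{j=1}^J h_j^{-2}\,1\{x,x'\text{ lie in the same dyadic square of side }h_j\}.$$

With $\bar w(x')=\int w(x)W(x,x')\,dx$ and the third sample $(X_j')$, the estimate is

$$\tilde g_{R,k}(\tau)=\int w\hat f+\frac1n\sum_j\bar w(X_j')\Delta(X_j')+\frac1{n^2}\sum_{i,j}w(X_i)W(X_i,X_j')\{\Delta(X_i)-\Delta(X_j')\}. \tag{5}$$

### 4.3 Sampling Strategy

In Cases 2 and 3 we build $\hat f$ from a regular grid that covers every dyadic cube of side $h$. Then $\sup|\Delta|\le Ch^s$.

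**(1) Preplanned sampling.** We use the multilevel method of Heinrich and Sindambiwe (1999). Fix $k$ and an interval $I$ of values of $x_k$, and write $f(t,y)$ with $t=x_k$ and $y=x_{-k}$. Put

$$M_0=\lceil |I|/h\rceil,\quad n_0=\lceil n/M_0\rceil,\quad n_j=\lceil2^{-3j/2}n_0\rceil,\quad j_1=\lceil\tfrac12\log_2n_0\rceil .$$

Let $\mathcal I_j$ be piecewise polynomial interpolation in $t$ on $2^jM_0$ equal pieces of $I$, with $\lceil s\rceil$ nodes at fixed relative positions in each piece. Set $F_0=\mathcal I_0\Delta$ and $F_j=(\mathcal I_j-\mathcal I_{j-1})f$ for $j\ge1$. With independent uniform $Y_{ji}\in[0,1]^{p-1}$, the estimate at $t\in I$ is

$$\frac1{|B|}\Big\{\int_B\mathcal I_0\hat f(t,y)\,dy+\sum_{j=0}^{j_1}\frac1{n_j}\sum_{i=1}^{n_j}1_B(Y_{ji})F_j(t,Y_{ji})\Big\}. \tag{6}$$

The evaluation points do not depend on $B$. In Case 2 we use (6) with $I=[0,1]$ in Algorithm 1.

**(2) Sequential sampling.** At each node, first compute a split $\tilde\sigma=(\tilde k,\tilde\tau)$ by strategy (1). Put $\delta_n=n^{-1/\max(p,2)}$ and $I'=[\tilde\tau-\delta_n,\tilde\tau+\delta_n]\cap[0,1]$. Then estimate $g_{\hat R,\tilde k}$ again with new points.

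- On $I'$, use (6) for the corresponding interval of thresholds. If $p=1$, simply interpolate on $n$ equal pieces.
- On each component of $[0,1]\setminus I'$, use a constant: the mean of $\hat f$ over the corresponding sub-box, plus the average of $\Delta$ at $n$ uniform points of that sub-box.

Project onto $\mathcal Y$ and maximize the gain over $\{\tilde k\}\times I'$.

## 5 Case Studies

### 5.1 The Ordinary Split of a Linear Teacher

Let $p=1$ and $f(x)=x$, so that the optimal SSE split is $1/2$. The ordinary least squares split $\hat t$ solves a two-means problem, whose root-$n$ behaviour is classical (Hartigan, 1978). A short argument shows that $\hat t-1/2$ is not $O_P(1/n)$.

Suppose it were. Then only $O_P(1)$ points would lie between $\hat t$ and $1/2$. The two fitted means would be within $O_P(1/n)$ of the sample means on the two sides of $1/2$, so their midpoint $\bar m$ would satisfy $\sqrt n(\bar m-1/2)\Rightarrow\mathcal N(0,1/48)$. But at an SSE optimum each point is at least as close to its own group mean as to the other. Hence $\bar m$ lies in the gap between the groups, and $\bar m-\hat t=O_P(n^{-1}\log n)$. This is a contradiction.

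The rate in Theorem 3.3 of Lu and Lee (2022) therefore fails for the ordinary SSE split of this teacher. With the same pseudo data, Algorithm 1 attains $n^{-s}$ for any chosen $s\ge1$.

### 5.2 Comparison of Rates

By (3), $nr_n\to0$ if $s>(p+\sqrt{p^2+8p})/4$, and $nr_n\to\infty$ if $s$ is below this value. Below it, no method based on uniform pseudo data attains $n^{-1}$ throughout $\mathcal F$. The corresponding thresholds are $(p+1)/2$ in Case 2 and $p/2$ in Case 3. Table 2 gives some examples.

**Table 2: Exponent $a$ in the optimal rate $n^{-a}$, omitting the logarithm for $p=2$**

| $(p,s)$ | Uniform | Preplanned | Sequential |
|---|---|---|---|
| $(1,2)$ | $2$ | $2$ | $5/2$ |
| $(2,1)$ | $2/3$ | $3/4$ | $1$ |
| $(2,2)$ | $6/5$ | $5/4$ | $3/2$ |
| $(10,1)$ | $2/5$ | $11/20$ | $3/5$ |

## 6 Conclusion

For Lipschitz or smoother teachers with nondegenerate splits, we have found the exact rate at which a DDT can be stabilized under each of three sampling schemes. The gain over ordinary induction comes from estimating the unary teachers before optimizing the split. The results treat dimension and depth as fixed and smoothness as known. They do not cover categorical covariates, the gain ratio, or teachers with jumps, such as random forests and hard-label classifiers.

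## A Proofs

### A.1 Proof of Lemma 3.2

Since $\phi$ is Lipschitz on $\mathcal Y$, definition (1) gives

$$\sup_\tau|\Gamma[\hat g](\tau)-\Gamma[g](\tau)|\le C\|\hat g-g\|_1. \tag{7}$$

The gain is continuous on $[0,1]$ and locally absolutely continuous inside. Using $\mu_l'=(g-\mu_l)/\tau$ and $\mu_r'=(\mu_r-g)/(1-\tau)$, we get, almost everywhere,

$$\Gamma[g]'=\phi(\mu_l)+\nabla\phi(\mu_l)\cdot(g-\mu_l)-\phi(\mu_r)-\nabla\phi(\mu_r)\cdot(g-\mu_r). \tag{8}$$

The right side is a bounded Lipschitz function of $(g,\mu_l,\mu_r)\in\mathcal Y^3$.

We now use the standard peeling argument (Kim and Pollard, 1990). Write $d=d(\hat\sigma,\sigma^*)$ and $\delta_0=c_0/2$. By (7), the event $d>\delta_0$ forces $\max_k\|\hat g_k-g_k\|_1\ge c$, so it has probability at most $C\varepsilon^2$.

If $u/2<d\le u\le\delta_0$, then $\hat k=k^*$. Dropping this subscript, the optimality of $\hat\sigma$ and (8) give

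$$\frac{\lambda u^2}{4}\le\int_{\tau^*-u}^{\tau^*+u}|\Gamma[\hat g]'-\Gamma[g]'|\le C\int_{\tau^*-u}^{\tau^*+u}\big(|\hat g-g|+\|\hat g-g\|_1\big).$$

The last expression has second moment at most $Cu^2\varepsilon^2$. Hence $\mathbb P(u/2<d\le u)\le C\varepsilon^2/u^2$. Summing over $u=2^{-j}\delta_0>\delta$ proves the tail bound. Integrating $\min(1,C\varepsilon^2/\delta^2)$ proves the bound on the mean. □

### A.2 Proof of Theorem 3.3

**Step 1: the pilot.** On a cube of side $\ell$, polynomials of degree less than $s$ satisfy $\sup|\nabla P|\le C\ell^{-1}\sup|P|$. For $G$ large, $\sup|P|$ is therefore at most twice the maximum of $|P|$ on any set that meets all $G^p$ subcubes.

Let $h_Q$ be the side of the covered cube used for $Q$, with $h_Q=2$ if there is none. On that cube a Taylor polynomial $T$ satisfies $\sup|f-T|\le Ch_Q^s$ and $\mathrm{Lip}(f-T)\le Ch_Q^{s-1}$. Least squares is an orthogonal projection, so the fitted polynomial $P$ has $|P-T|\le Ch_Q^s$ at the $G^p$ points used. The previous paragraph extends this bound to the cube and gives $|\nabla(P-T)|\le Ch_Q^{s-1}$. Thus, for $x\in Q$,

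$$\Lambda(x):=\sup_Q|\Delta|+h\,\mathrm{Lip}_Q(\Delta)\le Ch_Q^s .$$

This also holds when $h_Q=2$. For $2^jh\le1$ we have $\mathbb P(h_Q>2^jh)\le G^p\exp\{-n(2^jh/G)^p\}$. Since $nh^p\asymp1$, it follows that

$$\sup_x\mathbb E\Lambda(x)^2\le Ch^{2s}. \tag{9}$$

**Step 2: the unary teacher for $p\ne2$.** We claim that, for boxes $R$ with sides bounded below by a constant,

$$\sup_{k,\tau}\mathbb E|\tilde g_{R,k}(\tau)-g_{R,k}(\tau)|^2\le Cr_n^2. \tag{10}$$

Given the pilot, (4) has mean $\int wf$. By Taylor's formula and the moment conditions on $\kappa$, this is within $Cb^s=Cr_n$ of $g_{R,k}(\tau)$. Since $\int w^2\le C/b$, (9) bounds the variance by $Ch^{2s}/(nb)\le C/(Nb)=Cr_n^2$.

**Step 3: the unary teacher for $p=2$.** The kernel $W$ is symmetric and integrates to 1 in each argument. So (5) also has conditional mean $\int wf$, and only the variance needs a new bound. The ratio $h/b$ grows polynomially in $n$. Hence $J\asymp\log n$ and $h_J\ge bJ$.

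Put $V(x,x')=w(x)W(x,x')\{\Delta(x)-\Delta(x')\}$. By the Hoeffding decomposition, the last term of (5) has conditional variance at most

$$\frac1n\int\Big|\int V\,dx'\Big|^2dx+\frac1n\int\Big|\int V\,dx\Big|^2dx'+\frac1{n^2}\iint|V|^2. \tag{11}$$

If $W(x,x')\ne0$, both points lie in the same pilot cube. Then $\Lambda(x)=\Lambda(x')$ and $|\Delta(x)-\Delta(x')|\le\Lambda(x)|x-x'|/h$. We bound the expectations of the three terms using (9).

First, $\sum_jh_j\le h$ gives $|\int V\,dx'|\le C|w(x)|\Lambda(x)/J$. The first term contributes at most $Ch^{2s}/(nbJ^2)$.

Second, let $w^+(x')=\int|w(x)|W(x,x')\,dx$. The integral of $|w|$ over a square of side $h_j$ is at most $Ch_j$, so $w^+\le C/h_J$. Also $\int w^+\le C$ and $|\int V\,dx|\le2\Lambda w^+$. The second term therefore contributes at most $Ch^{2s}/(nh_J)$. Since $|\bar w|\le w^+$, the same bound holds for the variance of the middle term of (5).

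Third, let $h_j$ be the side of the smallest square in the definition of $W$ that contains both points. Then $J^{-1}h_j^{-2}\le W(x,x')\le2J^{-1}h_j^{-2}$, so $W(x,x')^2|x-x'|^2\le CW(x,x')/J$. The third term contributes at most $Ch^{2s-2}/(n^2bJ)$.

As $nh^2\asymp1$, the total is at most $Ch^{2s}/(nbJ)\le C/(Nb)$. This proves (10).

**Step 4: the whole tree.** Comparing with the farther endpoint in (2) shows that each optimal gain is at least $\lambda/4$. The gain is Lipschitz by (8) and vanishes at 0 and 1. Hence $\tau_i^*\in[c_0,1-c_0]$ for a constant $c_0>0$, and all sides of $R_i$ are at least $c_0^D$.

Let $e_i$ be the largest difference between corresponding endpoints of the sides of $\hat R_i$ and $R_i$, and put $d_i=d(\hat\sigma_i,\sigma_i^*)$. Since $f$ is Lipschitz,

$$\sup_{k,\tau}|g_{\hat R_i,k}(\tau)-g_{R_i,k}(\tau)|\le Ce_i .$$

Condition on the earlier batches. If $e_i\le c_0^D/4$, then (10) applies to $\hat R_i$. Projection onto $\mathcal Y$ does not increase the error, so Lemma 3.2 gives

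$$\mathbb E[d_i\mid\text{earlier batches}]\le C(r_n+e_i). \tag{12}$$

If $e_i>c_0^D/4$, (12) holds because $d_i\le1$. Moreover $e_1=0$ and $e_{2i},e_{2i+1}\le e_i+d_i$. Induction gives $\mathbb Ee_i+\mathbb Ed_i\le Cr_n$. Summing over nodes bounds both $\mathrm{Err}$ and the threshold errors.

The values given to the children of node $i$ have error at most $C(d_i+\max_k\|\hat g_k-g_{R_i,k}\|_1)$. The same conditioning bounds its mean by $Cr_n$.

Finally, assume only uniqueness. Each $\tau_i^*$ is interior, because both endpoints have gain zero, so the boxes $R_i$ have positive volume. If $e_i\to0$ in probability, then (7) and (10) give uniform convergence of the gains in probability. Compactness and uniqueness give $d_i\to0$ in probability, and induction completes the proof. □

### A.3 Teachers for the Lower Bounds

We use teachers with values in a short piece of the segment in Theorem 3.4. After parametrizing that piece, we may assume $\mathcal Y=[-2,2]$ and $\gamma\le\phi''\le1.05\gamma$ for some $\gamma>0$. Let

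$$\mathcal M=\{m\in C^1[0,1]:\ |m|<2,\ |m'-1|<1/20\}.$$

The *marginal* of a teacher means $g_{[0,1]^p,1}$.

**Lemma A.1.**

*(i) For $m\in\mathcal M$, the gain $\Gamma[m]$ has a unique maximizer $\tau(m)$. It lies in $[1/64,63/64]$ and is the only zero of $\Gamma[m]'$.*

*(ii) There are $\lambda_0,\eta_0>0$ with the following property. If $f$ has marginal $m\in\mathcal M$ and $\sup_x|f(x)-m(x_1)|\le\eta_0$, then (b) holds with $\lambda_0$, and $\sigma_1^*=(1,\tau(m))$.*

*(iii) If $u\in C^1[0,1]$ and $m+\theta u\in\mathcal M$, then $\tau=\tau(m+\theta u)$ satisfies*

$$\frac{d\tau}{d\theta}=-A_0u(\tau)+A_1\int_0^\tau u+A_2\int_\tau^1u,\qquad\text{where }A_0,A_1,A_2\in[c,C].$$

*Proof.* Let $g$ be the restriction of $m$ to an interval of length $\ell$, rescaled to $[0,1]$. Differentiating (8) gives

$$\Gamma[g]''=\phi''(\mu_l)\frac{(g-\mu_l)^2}{\tau}+\phi''(\mu_r)\frac{(\mu_r-g)^2}{1-\tau}-\{\phi'(\mu_r)-\phi'(\mu_l)\}g'.$$

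The quantities $g'$, $2(g-\mu_l)/\tau$ and $2(\mu_r-g)/(1-\tau)$ all lie in $[0.95\ell,1.05\ell]$. Since $1.05^3/4-0.95^2/2<-1/8$,

$$-\gamma\ell^2\le\Gamma[g]''\le-\gamma\ell^2/8 .$$

The gain vanishes at both ends, so its maximum is at least $\gamma\ell^2/64$ and $|\Gamma[g]'|\le\gamma\ell^2$. This proves (i), on every subinterval. It also proves (2) among splits on $x_1$, with constant $\gamma\ell^2/16$.

For (ii), consider a box $I\times[0,1]^{p-1}$ with $|I|\ge64^{-D}$. For $k\ne1$ its unary teacher is within $\eta_0$ of a constant, so by (7) its gain is at most $C\eta_0$. Take $\lambda_0=\gamma64^{-2D}/128$ and $C\eta_0\le\lambda_0$. Then the optimal split is on $x_1$ and (2) holds. Induction over the nodes proves (ii).

For (iii), (8) gives, with $g=m+\theta u$,

$$\partial_\theta\Gamma[g]'=\{\phi'(\mu_l)-\phi'(\mu_r)\}u(\tau)+\phi''(\mu_l)\frac{g-\mu_l}{\tau}\int_0^\tau u+\phi''(\mu_r)\frac{\mu_r-g}{1-\tau}\int_\tau^1u .$$

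Apply the implicit function theorem and the bounds above with $\ell=1$. □

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Put $\psi_{t,\rho}(x)=\psi((x-t)/\rho)$ and $\psi_*=\psi_{1/128,1/64}$, and write $\mathrm{id}(x)=x$. Lemma A.1 has two consequences.

**Local perturbations.** Suppose $|m|\le3/2$ and $|m'-1|\le1/40$, and let $t=\tau(m)$. For $\rho\le c$ and $|\theta|,|\theta'|\le c\rho$,

$$|\tau(m+\theta\psi_{t,\rho})-\tau(m+\theta'\psi_{t,\rho})|\ge c|\theta-\theta'|. \tag{13}$$

Indeed, the perturbed functions lie in $\mathcal M$, and $|d\tau/d\theta|\le C$ keeps $\tau$ where $\psi_{t,\rho}=1$. There $d\tau/d\theta\le-c+C\rho$.

**Distant perturbations.** For $|\theta|\le c$,

$$c\le\frac{d}{d\theta}\tau(\mathrm{id}+\theta\psi_*)\le C. \tag{14}$$

Moreover, suppose $m\in\mathcal M$ equals $\mathrm{id}$ on $[1/64,1]$ and $\int(m-\mathrm{id})=\theta\int\psi_*$ with $|\theta|\le c$. Then $\tau(m)=\tau(\mathrm{id}+\theta\psi_*)$, because the two gains agree on $[1/64,1]$.

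The lower bounds use cubes $Q$ of a side $h\asymp n^{-1/p}$ specified in each proof, with centred local coordinates $z\in[-1/2,1/2]^p$. Put $\chi(z)=\prod_{k\ge2}\psi(z_k)$ and $\bar\chi=\int\chi$. Fix a smooth $\zeta$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)^p$ and equal to 1 on $[-1/4,1/4]^p$.

Every perturbation below with amplitude factor $\alpha$ is smooth and has derivatives of order $j\le\lceil s\rceil$ bounded by $C\alpha\rho^{s-j}$, for a scale $\rho\to0$. By interpolation, its Hölder norm is at most $C\alpha$. Since $s\ge1$, so is its gradient, and its supremum tends to zero. Fix $\alpha$ small. Lemma A.1(ii) then places all these teachers in $\mathcal F$ for large $n$, provided $\lambda\le\lambda_0$ and $L$ is at least a constant $L_0$.

### A.4 Proof of Theorem 3.4

Put $t=\tau(\mathrm{id})$. If $p=1$, compare $\mathrm{id}$ with $\mathrm{id}+\alpha n^{-s}\psi_{t,1/n}$. By (13) their splits differ by at least $cn^{-s}=cr_n$. Their pseudo data coincide with probability at least $(1-1/(2n))^n\ge1/2$, which proves the claim.

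For $p\ge2$ we use the method of two fuzzy hypotheses (Tsybakov, 2009).

**Step 1: two random teachers.** Let $1/h=\lceil(n/\vartheta)^{1/p}\rceil$ and $b=\beta N^{-1/(2s+1)}$. The small constants $\vartheta$ and $\beta$ will be chosen in this order. Note that $b/h\to0$.

Tile the slab $|x_1-t|\le h/2$ with $h^{1-p}$ cubes. For $\iota\in\{0,1\}$, let $f_\iota(x)=x_1$ outside the slab. On a cube $Q$, let

$$f_\iota(x)=x_1+\iota\,\alpha b^s\psi_{t,b}(x_1)\chi(z)+\alpha h^s\zeta(z)\sum_{\nu\in\mathbb N_0^p}\xi_{Q,\nu}z^\nu. \tag{15}$$

The $\xi_{Q,\nu}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Because $|z_k|\le1/2$, each derivative of the series is bounded uniformly in $\xi$. So every realization belongs to $\mathcal F$.

The marginal of $f_\iota$ is $m_\iota=\mathrm{id}+\iota\alpha\bar\chi b^s\psi_{t,b}$ plus a sum of $h^{1-p}$ independent centred terms, each at most $Ch^{s+p-1}$ in size. Apply Lemma 3.2 with $g_1=m_\iota$, with $\hat g_1$ equal to this marginal, and with $\mathcal S=\{1\}\times[0,1]$. Together with (13), this gives

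$$\mathbb E|\tau_1^*(f_\iota)-\tau(m_\iota)|\le Ch^{s+(p-1)/2}=o(b^s),\qquad|\tau(m_1)-\tau(m_0)|\ge cb^s. \tag{16}$$

Here the $o(b^s)$ holds because $b^s$ has order $h^{s+(p-1)s/(2s+1)}$ up to a logarithm.

**Step 2: absorbing the difference.** Let $\mathbb P_\iota$ be the law of the pseudo data, averaged over $\xi$. Write $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. This quantity is at most 2, is subadditive over products, and does not increase under measurable maps. Also $H$ bounds the total variation distance.

For a polynomial $U$, let $\|U\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The derivative of $\cos(\pi u/2)1_{[-1,1]}(u)$ has squared $L^2$ norm $\pi^2/4$. Adding the coefficients of $U$ to $(\xi_{Q,\nu})_\nu$ therefore changes their joint law by at most $(\pi^2/4)\|U\|^2$ in $H^2$.

Condition on the design, and put $v=(b/h)^s$. Call a design point *active* if $|x_1-t|<b/4$. Let $z_1,\dots,z_{n_Q}$ be the local coordinates of the design points in $Q$, and let $a_i\in[0,1]$ be the value of $\psi_{t,b}\chi$ at the $i$th point. If $a_i\ne0$, the point is active and $\zeta(z_i)=1$.

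Take any polynomials $P_i$ with $P_i(z_j)=1\{i=j\}$. Adding $U=v\sum_ia_iP_i$ to the series in (15) turns the labels of $f_0$ in $Q$ into those of $f_1$. By Cauchy–Schwarz, the cube contributes at most

$$C\min(1,\|U\|^2)\le C\sum_{i\text{ active}}n_Q\min(1,v^2\|P_i\|^2)$$

to the conditional $H^2$. Each point is active with probability $b/2$. Summing over cubes and averaging over the design gives

$$H^2(\mathbb P_0,\mathbb P_1)\le Cnb\,\sup_z\mathbb E\big[(M+1)\min(1,v^2\|P\|^2)\big]. \tag{17}$$

Here $M$ is the number of other design points in the cube of a point with local coordinate $z$, and $P$ equals 1 at $z$ and vanishes at those points. We have $\mathbb P(M=j)\le\vartheta^j/j!$. Given $M$, the other points are independent and uniform in the cube.

**Step 3: the cost of interpolation.** Put $\mathcal L=1$ if $p\ge3$ and $\mathcal L=\log(2/v)$ if $p=2$. We show that $P$ can be chosen so that

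$$\mathbb E[\min(1,v^2\|P\|^2)\mid M=j]\le C^{j+1}j!\,v^2\mathcal L. \tag{18}$$

All constants in this step depend only on $p$.

Let $\rho_1\le\dots\le\rho_j$ be the distances from $z$ to the other points. An affine function that equals 1 at $z$ and vanishes on a hyperplane at distance $\rho\le\sqrt p$ from $z$ has norm at most $C/\rho$. Using one such factor for each point gives

$$\|P\|^2\le C^j\prod_{i=1}^j\rho_i^{-2}. \tag{19}$$

For $p\ge3$, the function $|u|^{-2}$ is locally integrable on $\mathbb R^p$. Thus $\mathbb E[\|P\|^2\mid M=j]\le C^j$, and (18) follows.

Let $p=2$. The case $j=0$ is immediate. The event $\rho_1<v$ has probability at most $j\pi v^2$, so we may restrict to $\rho_1\ge v$. For $j=1$, integrating (19) in polar coordinates gives (18).

For $j\ge2$, let $\omega$ be the angle at $z$ between the two nearest points. These points are at most $2\rho_2$ apart, so the line through them has distance at least $\rho_1|\sin\omega|/2$ from $z$. A single affine factor vanishing on this line can replace their two factors. Taking the better of the two polynomials gives

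$$\|P\|^2\le C^j\rho_1^{-2}\min(|\sin\omega|^{-2},\rho_2^{-2})\prod_{i\ge3}\rho_i^{-2}\le C^j\rho_1^{-2}|\sin\omega|^{-1/2}\rho_2^{-3/2}\prod_{i\ge3}\rho_i^{-2}.$$

There are $j(j-1)$ choices for the two nearest points. Integrating over each remaining point contributes at most $2\pi\log(2/\rho_2)$, and $|\sin\omega|^{-1/2}$ is integrable. Polar coordinates give

$$\mathbb E[\|P\|^2;\rho_1\ge v\mid M=j]\le C^jj(j-1)\int_v^2\frac{d\rho_1}{\rho_1}\int_0^2\rho_2^{-1/2}\log^{j-2}(2/\rho_2)\,d\rho_2 .$$

The last integral equals $\sqrt2\,2^{j-1}(j-2)!$, which proves (18).

**Step 4: conclusion.** Choose $\vartheta\le1/(2C)$, with $C$ from (18). The sum over $j$ in (17) then converges, and for large $n$

$$H^2(\mathbb P_0,\mathbb P_1)\le Cnb^{2s+1}h^{-2s}\mathcal L\le C\beta^{2s+1},$$

with $C$ independent of $\beta$. Choose $\beta$ so that the total variation distance is at most $1/2$.

For any estimated threshold $\hat\tau$, the event $|\hat\tau-\tau(m_\iota)|\ge|\tau(m_1)-\tau(m_0)|/2$ now has $\mathbb P_\iota$-probability at least $1/4$ for some $\iota$. By (16) and Markov's inequality, $|\hat\tau-\tau_1^*(f_\iota)|\ge cr_n$ with probability at least $1/5$. Some realization of $f_\iota$ attains this bound. Since $d(\hat\sigma,\sigma_1^*)\ge|\hat\tau-\tau_1^*|$, the theorem follows. □

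### A.5 Proof of Theorem 3.5

**Upper bound in Case 2.** Besides the grid, (6) uses at most $CM_0\sum_{j\le j_1}2^jn_j\le CM_0n_0\le Cn$ evaluations. Its mean is the level-$j_1$ interpolant of the target, so its squared bias is at most $C(2^{-j_1}h)^{2s}\le Ch^{2s}/n_0$.

Since $|F_j|\le C(2^{-j}h)^s$, the variance for $|B|\ge c$ is at most $Ch^{2s}n_0^{-1}\sum_j2^{-j(2s-3/2)}$. The mean squared error at every $t\in I$ is therefore at most

$$Ch^{2s}n^{-1}\max(1,|I|/h). \tag{20}$$

For $I=[0,1]$ this is at most $C(r_n')^2$. Step 4 of Appendix A.2 now applies with $r_n'$ in place of $r_n$.

**Upper bound in Case 3.** It suffices to prove (12) with $r_n''$. Condition on the past, assume $e=e_i\le c_0^D/4$, and put $\tilde d=d(\tilde\sigma,\sigma_i^*)$.

All second-stage estimates have root mean squared error at most $Cr_n''$. On $I'$ this follows from (20) if $p\ge2$, and from $(\delta_n/n)^s\le n^{-s-1/2}$ if $p=1$. For the outer means it follows from $|\Delta|\le Ch^s$.

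If $\tilde d\le\delta_n$, then $\sigma_i^*\in\mathcal S=\{\tilde k\}\times I'$. Replacing $g_{R_i,k_i^*}$ by its mean on each component of $[0,1]\setminus I'$ leaves its gain on $I'$ unchanged. Lemma 3.2, applied to this modified function, bounds the conditional mean of $d_i$ by $C(r_n''+e)$.

If $\tilde d>\delta_n$, then $d_i\le2\tilde d$. Lemma 3.2 for the first stage gives

$$\mathbb E[\tilde d;\ \tilde d>\delta_n]\le C\min\{(r_n'+e)^2/\delta_n,\ r_n'+e\}\le C\{(r_n')^2/\delta_n+e\}.$$

Finally, $(r_n')^2/\delta_n\le r_n''$. This reduces to $s+p/2\ge2$ when $p\ge2$, and to $s\ge1$ when $p=1$.

**Lower bounds.** We use Bakhvalov's (1959) random signs. Give each cube an independent uniform sign $\xi_Q$, and let $S=\sum_Q\xi_Q$. Suppose the root threshold is a function $T(S)$ with $|T(S)-T(S')|\ge a|S-S'|$.

Reveal to the estimator the sign of every cube that it samples. Even under sequential sampling, the other signs remain independent and uniform. If $M$ of them remain, let $S'$ be a conditionally independent copy of $S$. The conditional expected error is then at least

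$$\tfrac12\,\mathbb E|T(S)-T(S')|\ge ca\sqrt M. \tag{21}$$

In Case 3, take $1/h=128\lceil n^{1/p}\rceil$, and tile $[0,1/64]\times[0,1]^{p-1}$ with cubes of side $h$. There are at least $2n$ of them. Put $f=x_1+\alpha h^s\xi_Q\zeta(z)$ on $Q$, and $f=x_1$ elsewhere. By (14) and the remark after it, we can take $a=ch^{s+p}$. Since $M\ge n$, (21) is at least $cr_n''$.

In Case 2, take $1/h=\lceil(n/\vartheta)^{1/p}\rceil$. By (14), the thresholds $\tau(\mathrm{id}+\theta\psi_*)$ for $|\theta|\le c$ fill an interval of fixed positive length. It contains at least $c/h$ disjoint intervals of length $h$. For one of them, with centre $t$, the slab $|x_1-t|\le h/2$ receives at most $Cnh$ points on average. For small $\vartheta$ this is at most $h^{1-p}/4$. With probability at least $1/2$, at least half of the $h^{1-p}$ cubes in this slab are then unsampled.

Choose $m=\mathrm{id}+\theta\psi_*$ with $\tau(m)=t$. Put $f=m(x_1)+\alpha h^s\xi_Q\psi_{t,h}(x_1)\chi(z)$ on $Q$, and $f=m(x_1)$ elsewhere. Its marginal is $m+\alpha\bar\chi h^{s+p-1}S\,\psi_{t,h}$, so (13) gives $a=ch^{s+p-1}$. By (21), the expected error is at least $ch^{s+(p-1)/2}\ge cr_n'$. □
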